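\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Quadrotor landing by image-based visual servo control: An elementary proof and a sharp gain condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Tang, Cunha, Cabecinhas, Hamel and Silvestre on landing a quadrotor by feedback of a spherical image centroid and of the translational optical flow. The setting is their disturbance-free translational model, with a fixed set of distinct markers that has a unique geometric median. A short, self-contained argument shows that, for all positive gains, the height stays positive, the height, velocity and acceleration are $O(1/t)$, and the position converges either to the median or to a marker. The original theorem asserts convergence to the center of the pad for all gains. That assertion is false as printed, even for a square pad. It holds for every initial state above the ground exactly when the center is the median and a ratio of the gains does not exceed an explicit threshold, which is always larger than $2$. The proof covers all of these cases and imports no convergence lemma.
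\end{abstract}

\section{Introduction}
A camera pointed at a landing pad measures neither the position nor the velocity of the vehicle that carries it. It does provide the directions to the markers on the pad and, through optical flow, the velocity divided by the height. Tang, Cunha, Cabecinhas, Hamel and Silvestre \cite{tang} feed these two signals back linearly. Their main result \cite[Th.~1]{tang} states that, for all positive gains and any initial state above the ground, the height remains positive, while the position relative to the center of the pad, the velocity and the acceleration are bounded and tend to zero.

The difficulty is that the closed loop is singular on the ground, which is where its solutions are heading. The proof in \cite{tang} relies on three results of Rosa, Hamel, Mahony and Samson \cite{rosa}: one for the height, one for the optical flow and one for the acceleration. It also uses Barbalat's lemma and a change of time scale.

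The present paper makes three contributions. 1) It replaces these five tools by direct estimates. The main one says that the \emph{acceleration divided by the height} is bounded. The motion is then of first order up to a small error, and the limit can be read off from the energy. 2) It shows that the statement in \cite{tang} needs two corrections. The center of the pad must be the geometric median of the markers, as is tacitly assumed there. The gains must also satisfy an inequality, without which the vehicle can land on a marker. 3) It proves that these two conditions are necessary and sufficient. Thus, for distinct markers with a unique median, the full conclusion of \cite[Th.~1]{tang} is obtained for every pad and every choice of gains for which it is true. The propositions of \cite{tang} on disturbances and on crossing a window are not considered.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:features} describes the image features. Section~\ref{sec:results} states the results and applies them to a square pad, and Section~\ref{sec:conclusion} concludes. Appendix~A contains the whole convergence proof. Appendix~B, which that proof does not need, constructs the counterexamples.

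\subsection{Related Work}
The closest work is \cite{tang}, and three ingredients are taken from it: the storage function, the integration of the height equation, and the idea of differentiating the dynamics to estimate the acceleration. The integration of the height equation goes back to the analysis of optical-flow landing by H\'eriss\'e, Hamel, Mahony and Russotto \cite{herisse}; see also \cite{rosa}.

Damping inversely proportional to a distance has since been used for obstacle avoidance. Smaili, Tang, Berkane and Hamel \cite{smaili} argue with an imported barrier lemma and Barbalat's lemma. They find undesired limit points on the obstacles, with an instability criterion that involves a ratio of gains. In the work of Sawant and Tayebi \cite{sawant}, solutions stay away from the singular set. Neither paper treats the landing law, and I know of no other proof, and no correction, of \cite[Th.~1]{tang}.

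That a sum of bearings steers an agent to the geometric median, or Fermat--Weber point, is well known \cite{lephan}. The test used below for whether a marker is the median is classical; see Kuhn \cite{kuhn}, who also observed that Weiszfeld's algorithm can stop at a non-optimal data point. Bounding the length of a trajectory by the energy it dissipates is standard for gradient-like systems \cite{begout}. The shooting argument of Appendix~B is an elementary case of Wa\.zewski's method \cite{wazewski}.

\section{Quadrotor Model and Control Law}\label{sec:model}
The model is that of \cite[Th.~1]{tang}, with the target index $t$ omitted. The position $\xi\in\mathbb R^3$ and the velocity $v$ obey
\[
\dot\xi=v,\qquad m\dot v=-F+mge_3,
\]
where the force $F$ is the input. The landing plane passes through the origin and has unit normal $\eta$. The height is $d=-\eta^\top\xi$, and the translational optical flow is $v/d$. With $q$ the image centroid defined below, the landing law $F=m(K_pq+K_dv/d+ge_3)$ gives
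\begin{equation}\label{eq:loop}
\dot\xi=v,\qquad \dot v=-K_p\,q(\xi)-K_d\frac vd
\end{equation}
on the domain $d>0$. The gains, in which the mass has been absorbed, are
\[
K_p=k_{p_{1,2}}\pi_\eta+k_{p_3}\eta\eta^\top,\qquad
K_d=k_{d_{1,2}}\pi_\eta+k_{d_3}\eta\eta^\top,
\]
with $\pi_\eta=I_3-\eta\eta^\top$ and four positive coefficients. The horizontal and vertical eigenvalues of $K_d^{-1}K_p$ are
\[
\kappa_1=k_{p_{1,2}}/k_{d_{1,2}},\qquad \kappa_3=k_{p_3}/k_{d_3}.
\]

\section{Environment and Image Features}\label{sec:features}
The pad carries fixed markers $s_1,\dots,s_n$ with $\eta^\top s_i=0$. As in \cite{tang}, the origin is their mean, called the center of the pad. The mean distance
\[
f(\xi)=\frac1n\sum_{i=1}^n\|\xi-s_i\|
\]
is convex and radially unbounded.

\begin{assumption}\label{ass}
The markers are distinct, and $f$ has a unique minimizer $\xi^\star$, their geometric median.
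\end{assumption}

Uniqueness is automatic if the markers are not collinear, since $f$ is then strictly convex on every line. The proof in \cite{tang} uses the stronger property that $f-f(0)$ is positive definite. The median lies in the landing plane, because projecting an outside point onto that plane shortens its distance to every marker.

\subsection{The image centroid}
The centroid of the spherical images of the markers is
\[
q(\xi)=\frac1n\sum_{i=1}^n\frac{\xi-s_i}{\|\xi-s_i\|}=\nabla f(\xi),
\]
and its upward component is
\begin{equation}\label{eq:beta}
\beta=-\eta^\top q=\frac1n\sum_{i=1}^n\frac{d}{\|\xi-s_i\|}.
\end{equation}
The $i$th unit vector in $q$ turns at a rate of at most $\|v\|/\|\xi-s_i\|$, and $\|\xi-s_i\|\ge d$. Therefore
\begin{equation}\label{eq:q}
\|q\|\le1,\qquad \|\dot q\|\le\|v\|/d.
\end{equation}

\subsection{The centroid near a marker}
For each marker, define
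\[
G_j=\sum_{i\ne j}\frac{s_j-s_i}{\|s_j-s_i\|},\qquad \gamma_j=\|G_j\|.
\]
The terms of $q$ with $i\neq j$ are smooth near $s_j$. So, for small $r=\|\xi-s_j\|$,
\begin{equation}\label{eq:near}
nq=\frac{\xi-s_j}{r}+G_j+O(r),\qquad n\beta=\frac dr+O(d).
\end{equation}
Convexity of the distances to the other markers gives $n(f(\xi)-f(s_j))\ge r+G_j^\top(\xi-s_j)\ge(1-\gamma_j)r$ for all $\xi$. Taking $\xi=\xi^\star$ shows that
\begin{equation}\label{eq:gamma}
\gamma_j>1\quad\text{whenever } s_j\ne\xi^\star.
\end{equation}

\section{Controller Analysis}\label{sec:results}
\subsection{Landing without disturbances}
\begin{thm}\label{thm}
Let Assumption~\ref{ass} hold and let the four gains be positive. Every solution of \eqref{eq:loop} with $d(0)>0$ has the following properties, where the constant $C$ may depend on the solution:
\begin{enumerate}
\item it exists for all $t\ge0$, it is bounded, and $0<d(t)\le C/(1+t)$;
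\item $\|v\|+\|\dot v\|\le Cd$, so that $\dot d$, $v$ and $\dot v$ are bounded and tend to zero;
\item $\xi$ converges, either to $\xi^\star$ or to a marker;
\item the limit is $\xi^\star$ provided that
\begin{equation}\label{eq:gain}
\kappa_3/\kappa_1\le1+\gamma_j\quad\text{for every } s_j\ne\xi^\star.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
The four items are proved in Appendix~A.
\end{proof}

By \eqref{eq:gamma}, condition \eqref{eq:gain} holds for every pad if $\kappa_3\le2\kappa_1$, and in particular if $K_p$ and $K_d$ are scalar. It cannot be weakened.

\begin{prop}\label{prop}
Let Assumption~\ref{ass} hold. If $s_j\ne\xi^\star$ and $\kappa_3/\kappa_1>1+\gamma_j$, then some solution of \eqref{eq:loop} with $d(0)>0$ satisfies $\xi(t)\to s_j$.
\end{prop}
\begin{proof}
The solution is constructed in Appendix~B.
\end{proof}

\begin{cor}\label{cor}
Under Assumption~\ref{ass}, the conclusions of \cite[Th.~1]{tang} hold for every initial state with $d(0)>0$ if and only if $\xi^\star=0$ and \eqref{eq:gain} is satisfied.
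\end{cor}
\begin{proof}
Theorem~\ref{thm} gives sufficiency. If $\xi^\star\ne0$, start at rest so close above $\xi^\star$ that $f(\xi(0))<f(0)$. The energy inequality \eqref{eq:energy} gives $f(\xi(t))\le f(\xi(0))$, so $\xi$ does not tend to $0$. If $\xi^\star=0$ and \eqref{eq:gain} fails, apply Proposition~\ref{prop}.
\end{proof}

\begin{remark}
The two conditions correspond to two steps in \cite[App.~A]{tang}. The first identifies the zero of $q$ with the center of the pad. The second uses $\beta\le d$ to deduce $\int_0^\infty d\,\dd t=\infty$, whereas \eqref{eq:beta} shows that $\beta/d$ is unbounded near a marker. For a solution along which $\beta/d$ is bounded, the proof of Item~3 already gives $\xi\to\xi^\star$. The proofs of Items~1--3 therefore replace the entire argument of \cite{tang}, including its imported lemmas. Item~4 handles the case that it leaves out.
\end{remark}

\subsection{Application scenario}
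If a nontrivial rotation about the axis $\mathbb R\eta$ preserves the set of markers, uniqueness forces $\xi^\star=0$. Without symmetry this can fail. With $\eta=e_3$, the markers $(2,0,0)$ and $(-1,\pm1,0)$ have mean zero, but $3q(0)=(\sqrt2-1,0,0)\neq0$.

For the four corners of a square, $\xi^\star=0$ and $\gamma_j=1+\sqrt2$. All solutions then converge to the center exactly when
\[
\kappa_3/\kappa_1\le2+\sqrt2.
\]
The gains used in the simulations and experiments of \cite{tang} have $\kappa_3/\kappa_1=7/16$, so they satisfy \eqref{eq:gain} on any pad. On the other hand, $K_p=\operatorname{diag}(1,1,4)$ and $K_d=I_3$, with $\eta=e_3$ and a square pad, give a counterexample to \cite[Th.~1]{tang} as printed. Proposition~\ref{prop} asserts only that a solution converging to a corner exists. It does not assert that such solutions are typical.

\section{Conclusion}\label{sec:conclusion}
In the disturbance-free model, and under Assumption~\ref{ass}, the landing law of \cite{tang} can be analyzed with the energy, the integrated height equation and one bound on $\dot v/d$. These show that the landing is smooth for all positive gains and ends at the median or at a marker. Condition \eqref{eq:gain} is exactly what is needed for every solution to end at the median.

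\appendix
\subsection{Proof of Theorem \ref{thm}}
\begin{proof}
The letters $c$ and $C$ denote positive constants that may change from one occurrence to the next. Like the constants in $O(\cdot)$, they may depend on the solution but not on $t$.

\smallskip
\textit{Proof of Item 1:}
Work on the maximal interval of existence in the domain $d>0$, where \eqref{eq:loop} is smooth. The energy $\mathcal L=f(\xi)-f(\xi^\star)+\frac12v^\top K_p^{-1}v\ge0$ satisfies
\begin{equation}\label{eq:energy}
\dot{\mathcal L}=-\frac{v^\top K_p^{-1}K_dv}{d}\le-c\,\frac{\|v\|^2}{d}.
\end{equation}
Hence $\xi$ and $v$ are bounded, and \eqref{eq:beta} gives $cd\le\beta\le1$. The vertical part of \eqref{eq:loop} is $\ddot d=-k_{p_3}\beta-k_{d_3}\dot d/d$, that is,
\begin{equation}\label{eq:h}
\dot h=-\kappa_3\beta h,\qquad h:=d\exp(\dot d/k_{d_3}).
\end{equation}
Since $\dot d$ is bounded, $cd\le h\le Cd$. Thus $-\kappa_3h\le\dot h\le-ch^2$, and integration yields
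\[
c\,e^{-\kappa_3t}\le d(t)\le\frac{C}{1+t}.
\]
On bounded time intervals the solution therefore stays in a compact subset of the domain, so it exists for all $t\ge0$.

\smallskip
\textit{Proof of Item 2:}
Let $\lambda$ be the smallest eigenvalue of $K_d$. Then
\[
v^\top\dot v\le C-\lambda\|v\|^2/d.
\]
Fix $\epsilon>0$. Since $d\to0$, from some time on the right side is at most $-1$ whenever $\|v\|\ge\epsilon$. So $\|v\|$ falls below $\epsilon$ and stays there. This proves $v\to0$.

Now put $w=\dot v/d$, so that \eqref{eq:loop} reads
\begin{equation}\label{eq:flow}
\frac vd=-K_d^{-1}(K_pq+d\,w).
\end{equation}
Differentiating $d^2w=-K_dv-d\,K_pq$ and dividing by $d$ gives
\[
d\,\dot w=-K_dw-2\dot d\,w-K_p\Big(\dot q+\frac{\dot d}{d}\,q\Big).
\]
By \eqref{eq:q}, the vector in parentheses has norm at most $2\|v\|/d$. By \eqref{eq:flow}, this is at most $2(\|K_p\|+d\|w\|)/\lambda$. Hence, for a constant $M$ that depends only on the gains,
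\begin{equation}\label{eq:w}
d\,w^\top\dot w\le M\|w\|-\big(\lambda-M(d+\|v\|)\big)\|w\|^2.
\end{equation}
Eventually $M(d+\|v\|)\le\lambda/2$, and from then on $\|w\|$ decreases whenever it exceeds $2M/\lambda$. So $w$ is bounded. This means $\|\dot v\|\le Cd$, and \eqref{eq:flow} gives $\|v\|\le Cd$.

\smallskip
\textit{Proof of Item 3:}
The energy decreases to a limit $\mathcal L_\infty\geq0$, and $f(\xi)-f(\xi^\star)\to\mathcal L_\infty$ because $v\to0$. If $\mathcal L_\infty=0$, then $\xi\to\xi^\star$ by Assumption~\ref{ass}. Suppose that $\mathcal L_\infty>0$. By convexity,
\[
f(\xi)-f(\xi^\star)\le q^\top(\xi-\xi^\star)\le C\|q\|.
\]
For large $t$ it follows that $\|q\|\ge c$, then that $\|v\|\ge cd$ by \eqref{eq:flow}, and then that $\dot{\mathcal L}\le-cd$ by \eqref{eq:energy}. Therefore
\begin{equation}\label{eq:int}
\int_0^\infty d(t)\,\dd t<\infty.
\end{equation}
Since $\|v\|\le Cd$, the position converges. If its limit were not a marker, \eqref{eq:beta} would give $\beta\le Cd$. Then $\beta$ would be integrable, and by \eqref{eq:h} the function $h$ would have a positive limit. This contradicts $h\le Cd\to0$.

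\smallskip
\textit{Proof of Item 4:}
Suppose that \eqref{eq:gain} holds and $\xi\to s_j\ne\xi^\star$. Then $\mathcal L_\infty>0$, so \eqref{eq:int} holds. Write $\gamma=\gamma_j>1$ and
\[
r=\|\xi-s_j\|,\qquad y=G_j^\top(\xi-s_j)/\gamma.
\]
The vector $G_j$ is horizontal, so $y^2+d^2\le r^2$. Substituting \eqref{eq:near} in \eqref{eq:flow} gives, for small $r$,
\begin{align}
n\dot y/d&=-\kappa_1(\gamma+y/r)+O(r),\label{eq:y}\\
n\dot d/d&=-\kappa_3\,d/r+O(d).\label{eq:d}
\end{align}
Since $\gamma>1$, equation \eqref{eq:y} gives $-\dot y\ge cd$ for large $t$, and hence $-\dot y\ge c\|v\|$. Integration over $[t,\infty)$ yields $y\ge cr$. So, for large $t$, the slope $\rho=d/y$ is positive and bounded, and $\rho r=O(d)$. Subtracting $\rho$ times \eqref{eq:y} from \eqref{eq:d} gives
\begin{align*}
n\frac{\dd}{\dd t}\log\rho
&=\rho\Big(\kappa_1\gamma-(\kappa_3-\kappa_1)\frac yr\Big)+O(d)\\
&\ge\kappa_1\gamma\,\rho\Big(1-\frac1{\sqrt{1+\rho^2}}\Big)-Cd,
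\end{align*}
where the inequality uses \eqref{eq:gain} and $0<y/r\le1/\sqrt{1+\rho^2}$. In the last line the first term is positive and the second is integrable, so $\rho$ is bounded away from zero. The first term is then bounded away from zero as well, which forces $\log\rho\to\infty$. This contradicts the boundedness of $\rho$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
Define $\gamma$, $r$ and $y$ as in the proof of Item~4. Let $z=(\eta\times G_j)^\top(\xi-s_j)/\gamma$ be the other horizontal coordinate, so that $r^2=y^2+z^2+d^2$. By hypothesis, one can fix $\epsilon\in(0,1)$ with
\begin{equation}\label{eq:eps}
\frac{\kappa_3-\kappa_1}{\sqrt{1+2\epsilon^2}}>\kappa_1\gamma.
\end{equation}
For small $\delta>0$, consider the pyramid
\[
\mathcal P=\{\xi:\ 0<d\le\epsilon y,\ |z|\le\epsilon y,\ y\le\delta\},
\]
in which $r\le y\sqrt{1+2\epsilon^2}\le2\delta$. Take $\delta$ so small that neither $\xi^\star$ nor another marker is within $2\delta$ of $s_j$. By Item~3 of Theorem~\ref{thm}, it suffices to find a solution that never leaves $\mathcal P$.

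For $\sigma\in[-1,1]$, consider the solution that starts from
\[
(y,z,d)=(\delta,\ \sigma\epsilon\delta,\ \epsilon\delta/2),\qquad v=-d\,K_d^{-1}K_pq.
\]
It has $w(0)=0$. Below, the constants in $O(\cdot)$ depend only on the gains and the markers.

For small $\delta$, one has $\|w\|<3M/\lambda$ as long as the solution stays in $\mathcal P$. Indeed, at a first time of equality, \eqref{eq:flow} would give $d+\|v\|=O(\delta)$. Then \eqref{eq:w} would give $w^\top\dot w<0$, which is impossible at such a time.

Consequently, while the solution stays in $\mathcal P$, equations \eqref{eq:near} and \eqref{eq:flow} yield \eqref{eq:y}, \eqref{eq:d} and
\[
n\dot z/d=-\kappa_1z/r+O(r),
\]
all with uniform constants. For small $\delta$ this implies $\dot y<0$. On the upper face $d=\epsilon y$, it implies by \eqref{eq:eps} that
\[
\frac nd(\dot d-\epsilon\dot y)=\epsilon\Big(\kappa_1\gamma-(\kappa_3-\kappa_1)\frac yr\Big)+O(\delta)<0.
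\]
On the side faces $\pm z=\epsilon y$, it implies that
\[
\frac nd(\pm\dot z-\epsilon\dot y)=\epsilon\kappa_1\gamma+O(\delta)>0.
\]
Moreover, $d>0$ at all times by Item~1. So the first exit from $\mathcal P$ can only be through one of the two side faces. These faces are disjoint, and a solution that reaches one of them crosses it at once, transversally.

Let $\Sigma_\pm$ be the set of $\sigma$ for which the first exit is through the face $\pm z=\epsilon y$. The two sets are disjoint, and $\pm1\in\Sigma_\pm$. By transversality and continuous dependence on the initial state, both are open in $[-1,1]$. Since this interval is connected, some $\sigma$ belongs to neither. The corresponding solution stays in $\mathcal P$ for all time, and so converges to $s_j$.
\end{proof}

\end{document}
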